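# Near-Optimal Policies Need $\widetilde\Theta(S/\varepsilon)$ Stationary Pieces, Uniformly over the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a policy must change its decision rule within an episode of a time-homogeneous tabular Markov decision process with $S$ states and total reward at most $1$. We prove that the loss of the best policy with $m$ stationary pieces, in the worst case over all horizons and action sets, is
$$\widetilde\Theta\big(\min\{1,S/m\}\big),$$
where only powers of $\log m$ are hidden. Zhou, Zhang, Fazel and Du obtained horizon-free regret by compressing the optimal value sequence to $O(S/\varepsilon)$ vectors. Our lower bound shows that this count cannot be reduced even if one only wants to act well, with two actions and a known kernel. In particular, horizon-free $\widetilde O(\sqrt{SAK})$ regret requires policies with $\widetilde\Omega(\sqrt{SK/A})$ pieces.

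The matching upper bound needs a second-order form of horizon truncation. We obtain it from a potential on two independent optimal trajectories, which bounds the concavity of the optimal value as a function of the horizon.

## 1 Introduction

In a time-homogeneous Markov decision process (MDP), the kernel and the reward are the same at every step. The optimal policy nevertheless depends on the step, because it reacts to the deadline. This is the main obstacle in *horizon-free* reinforcement learning (RL), which seeks guarantees that hold uniformly over the horizon $H$.

Zhou, Zhang, Fazel and Du [1] handle the obstacle at the level of values. Nonnegative rewards make $V_1^*,\dots,V_H^*$ monotone, so rounding them to accuracy $\varepsilon$ leaves at most $1+S/\varepsilon$ distinct vectors. Together with a horizon-truncation lemma, this leads to regret $\widetilde O(\sqrt{SAK}+S^8A^3)$ over $K$ episodes with $A$ actions.

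Their algorithm may still use a new decision rule at each of the $H$ steps. The count of value vectors does not say how many rules are needed. One rule can remain optimal while the values change greatly. In the other direction, a rule that is almost greedy can lose a great deal when it is repeated. We therefore ask:

> ***How many stationary pieces does an $\varepsilon$-optimal policy need?***

**Our contribution.** We determine this number up to logarithms.

**Theorem 1 (Informal version of Theorem 4).** *Every time-homogeneous MDP with $S$ states and nonnegative, totally bounded rewards has an $\varepsilon$-optimal deterministic policy with $\widetilde O(S/\varepsilon)$ stationary pieces, whatever $A$ and $H$ are. Some two-action MDPs require $\Omega(S/\varepsilon)$ pieces, even with randomized rules.*

The lower bound limits how far the algorithm of [1] can be simplified.

**Corollary 2.** *For all $S\ge6$, $A\ge2$ and $m\ge2$, there is an MDP on which every learner that plays $m$-piece policies has regret at least $SK/(128(16m+S))$. Hence, for large $K$, a horizon-free $\widetilde O(\sqrt{SAK})$ guarantee requires $m=\widetilde\Omega(\sqrt{SK/A})$.*

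Conversely, by Theorem 1, restricting the benchmark to $\widetilde O(\sqrt{SK/A})$ pieces changes the regret by at most $\sqrt{SAK}$.

The extremal instance has horizon $\Theta(S/\varepsilon)$. We also show that $\Omega(\sqrt{S/\varepsilon})$ pieces are needed at every sufficiently long horizon (Proposition 3). We do not determine the exact order in that limit.

The proofs use three ideas.

- **A periodic hard instance.** We build an MDP in which most pairs of consecutive steps call for opposite actions at some state, with $\Omega(S/H)$ at stake.
- **Second-order horizon truncation.** The lemma of [1] bounds the first difference of the optimal value in the horizon. We bound the second difference from below in lazy MDPs, and transfer the bound approximately to all MDPs.
- **Meeting an exact deadline with a random clock.** Stationary rules can imitate any policy over phases of geometric length. We show that the resulting timing error costs its variance rather than its standard deviation.

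### 1.1 Related Works

**Horizon-free RL.** Jiang and Agarwal [5] asked whether long horizons make RL statistically harder. Wang et al. [6] reduced the dependence on $H$ to a logarithm, and it was removed in [3, 2, 1]. Chen [4] showed that the minimax regret can exceed $\sqrt{SAK}$ by a factor $\sqrt{\ln\ln\ln S}$, by encoding contexts in the remaining time. That bound measures the cost of learning the kernel. Ours applies even when the kernel is known.

**Stationary policies.** Li, Wang and Yang [3] compare stationary and non-stationary policies up to a factor $S^{O(S)}$. Zhang, Ji and Du [2] obtain a constant factor when the reward counts visits to the starting state-action pair. These comparisons suffice for exploration, but do not give near-optimality. Chatterjee and Ibsen-Jensen [13] study a different measure, the size of the counter that a finite-horizon strategy needs.

**Piecewise-constant control.** Continuous-time MDPs have piecewise-constant optimal policies [11]. The quantitative approximations we know of depend on the transition rates times the horizon [12], or on the regularity of a diffusion [10]. Replacing a deadline by a sum of memoryless phases is Carr's randomization [8], extended to control in [9]. Combining that device directly with the truncation lemma of [1] gives $\widetilde O(S^2/\varepsilon^2)$ pieces. We know of no better horizon-free bound in the literature.

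**Hitting times.** Norris, Peres and Zhai [7] prove the uncontrolled analogue of the truncation lemma. They show that it is tight using a cycle due to Kozma and Zeitouni. Our hard instance uses the same source of periodicity.

**Roadmap.** Section 2 fixes notation and Section 3 outlines the arguments. Section 4 describes the constructions, and Section 5 lists what remains open. All proofs are in the appendix.

## 2 Problem Setting

**Basic notation.** Inequalities between vectors hold coordinatewise. For a distribution $p$ and a vector $v$, we write $pv=\sum_sp(s)v(s)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Episodic time-homogeneous MDPs.** An MDP $\mathcal M$ has $S$ states, finitely many actions, a kernel $P$, a reward $r\ge0$, a horizon $H$ and an initial law $\mu_1$. Every $H$-step trajectory, from any state, collects at most $1$. Let
$$(\mathcal Tv)(s)=\max_a\{r(s,a)+P_{s,a}v\},\qquad v_0=0,\qquad v_{t+1}=\mathcal Tv_t .$$
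Thus $v_t$ is the optimal value with $t$ steps left, and $V_h^*=v_{H+1-h}$. The operator $\mathcal T$ is monotone and convex, and it commutes with adding constants. The sequence $v_t$ is nondecreasing, and $v_t\le\lceil t/H\rceil$.

**Policies.** A *rule* maps states to distributions over actions. A policy has *$m$ pieces* if $\{1,\dots,H\}$ splits into at most $m$ intervals, on each of which the policy uses one rule. Let $\Pi_m$ be the set of these policies.

**Gap and regret.** Define
$$\mathsf{Gap}_m(\mathcal M)=\mu_1v_H-\max_{\pi\in\Pi_m}\mu_1V_1^\pi .$$
Let $\mathsf{Gap}(S,m)$ be its supremum over MDPs with at most $S$ states. Regret is the sum over episodes of the suboptimality of the policy played.

## 3 Technique Summary

This section gives an informal account of the upper bound.

### 3.1 Hardness

Over a geometric number of steps, a randomly chosen stationary rule can reproduce the final state law and the mean reward of any policy. Hence $m$ geometric phases can imitate the optimal policy. Their total length, however, misses $H$ by about $H/\sqrt m$. The truncation lemma charges $S/H$ for each lost step, which gives a loss of $S/\sqrt m$.

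The timing error has mean zero, so one may hope that its first-order effect cancels. There are three difficulties.

1. We need to bound the concavity of $t\mapsto v_t$ without any assumption on the kernel.
2. Periodic MDPs make $v_t$ a staircase, so it cannot satisfy a pointwise bound of the required size.
3. The timing error is correlated with the state, and therefore with the marginal value of time.

### 3.2 Solutions

**A two-copy potential.** Suppose first that each step is skipped with constant probability. Along an optimal trajectory, the marginal value of time $Z$ is a supermartingale. We run two independent trajectories and follow $\ln(c+\min\{Z,Z'\})$. When the two copies meet and $Z$ is changing there, laziness separates them and the potential drops. This bounds the concavity of the value by $O(S\log S/t^2)$. The potential is inspired by the sum of minima used for the total-deviation bound in [1].

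**Removing laziness.** We compare lazy versions of the MDP whose skipping probabilities roughly double from one to the next. Each comparison costs $\widetilde O(S/t)$. It follows that $v_t$ is convex up to $\widetilde O(S/t)$ on windows of length $\sqrt t$.

**Checkpoints.** The same potential shows that an optimal trajectory is rarely near a convex kink of the value. We choose logarithmically many checkpoints at which the value is almost affine in time. Between checkpoints, the loss is nonnegative for *every* hypothetical deadline. We can therefore extrapolate from two fixed deadlines to the true one, despite the correlation.

## 4 Construction Description

**The hard instance.** Let $n=\lfloor S/3\rfloor$, $H=n\lceil4m/n\rceil$ and $\eta=n/(2H)$. The states are $c_i,d_i,e_i$ for $i\in\mathbb Z/n\mathbb Z$, and the initial state is $c_1$.

- The *waiting state* $c_i$ pays nothing. It moves to $d_i$ and to $d_{i+1}$ with probability $1/(4H)$ each, and to $c_{i+1}$ otherwise.
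- The *decision state* $d_i$ offers two actions. Action 1 pays nothing and moves to $e_{i+1}$. Action 2 pays $\eta/2$ and moves to $e_i$.
- The *payout state* $e_i$ moves to $e_{i+1}$. It pays $\eta$ if $i=0$ and nothing otherwise.

Action 2 sells one step of time for half a payment. An agent that is on schedule should refuse, since that step secures the last payment. An agent that is one step late should accept. The state does not reveal which case holds.

**Long horizons.** Replacing the cycles by slow chains gives a weaker bound that does not use periodicity.

**Proposition 3.** *For all $S\ge6$, $m\ge1$ and all sufficiently large $H$, some MDP with at most $S$ states and horizon $H$ has $\mathsf{Gap}_m=\Omega(\min\{1,S/m^2\})$.*

**The near-optimal policy.** Take $N\asymp m/\log m$. The policy runs $O(\log N)$ stages. Each stage uses at most $N$ pieces and consumes a constant fraction of the time left before a short final segment. If $H\le N^3$, the final segment has $O(N\log N)$ steps and is played optimally. Otherwise we reserve an $O(1/N)$ fraction of the horizon, as in [1], and finish inside it.

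## 5 Discussion

The count $S/\varepsilon$ from [1] is, up to logarithms, the horizon-uniform complexity of near-optimal policies. Two questions remain.

First, if $H\to\infty$ with $S$ and $m$ fixed, our bounds place the worst gap between $\min\{1,S/m^2\}$ and $\widetilde O(S/m)$. We conjecture that the smaller order is correct. Very long horizons would then need fewer pieces than moderately long ones.

Second, our upper bound uses the kernel. We do not know whether a learner can attain $\widetilde O(\sqrt{SAK})$ regret while playing only $\widetilde O(\sqrt{SK/A})$ pieces per episode.

---

# Appendix

**Theorem 4 (Formal statement of Theorem 1).** *There is an absolute constant $C$ such that, for all $S\ge6$ and $m\ge2$,*
$$\frac{S}{128(16m+S)}\le\mathsf{Gap}(S,m)\le\frac{CS\log^6m}{m}.$$
*The lower bound holds with two actions and a fixed initial state. The upper bound is attained with deterministic rules.*

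**Organization.** Appendix A proves the lower bounds. Appendix B collects lemmas on lazy MDPs and geometric phases, and Appendix C removes laziness. Appendix D analyzes one stage of the policy. Appendix E completes the upper bound.

## A Proofs of the Lower Bounds

### A.1 The Lower Bound in Theorem 4

Consider the instance of Section 4. An $H$-step trajectory visits $e_0$ at most $H/n$ times and makes at most one decision. Its total reward is therefore at most $3/4$.

An agent that is still waiting at step $h$ is in $c_h$. This has probability at least $1/2$ for every $h\le H$.

Fix $h\in\{2,\dots,H-1\}$ not divisible by $n$. The agent is in $d_h$ at step $h$ with probability at least $1/(8H)$. It is in $d_h$ at step $h+1$ with probability at least $1/(8H)$ as well.

Let $k$ be the number of multiples of $n$ in $(h,H]$. Since $n$ divides $H$ but neither $h$ nor $H-1$, the payout states visited and the returns are as follows.

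| Step at $d_h$ | Action 1 | Action 2 |
|---|---|---|
| $h$ | $e_{h+1},\dots,e_H$; return $k\eta$ | $e_h,\dots,e_{H-1}$; return $(k-\frac12)\eta$ |
| $h+1$ | $e_{h+1},\dots,e_{H-1}$; return $(k-1)\eta$ | $e_h,\dots,e_{H-2}$; return $(k-\frac12)\eta$ |

Suppose that steps $h$ and $h+1$ lie in one piece, whose rule takes action 2 at $d_h$ with probability $x$. The two events together contribute a loss of at least
$$\frac1{8H}\cdot\frac\eta2\,\big(x+(1-x)\big)=\frac{\eta}{16H}.$$

The events for different $h$ are disjoint. There are at least $H/2-1$ admissible values of $h$, and at most $m-1$ of them end a piece. At least $H/2-m\ge H/4$ remain. Using $H\le4m+n$ and $n\ge S/4$, we obtain
$$\mathsf{Gap}_m\ge\frac{\eta}{64}=\frac n{128H}\ge\frac S{128(16m+S)}.$$
Summing over episodes proves Corollary 2. ∎

### A.2 Proof of Proposition 3

Let $n=\lfloor S/5\rfloor$. Since $\mathsf{Gap}_m$ is nonincreasing in $m$, we may assume $m\ge\sqrt n$. The states are $c_0,\dots,c_{n-1}$, $d_1,\dots,d_n$, $e_1,\dots,e_{2n}$ and a sink. The initial state is $c_0$.

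- Each $c_i$, and each $e_i$ with $i<2n$, moves with probability $2n/H$ and otherwise stays.
- When $c_i$ moves, it goes to $d_{i+1}$ with probability $1/(n-i)$ and to $c_{i+1}$ otherwise. When $e_i$ moves, it goes to $e_{i+1}$.
- The state $e_{2n}$ pays $1/2$ and leads to the sink.
- At $d_i$, the actions form a fine grid in $[0,1]$. Action $x$ pays $(1-x^2)/4$. It leads to $e_i$ with probability $x$ and to the sink otherwise.

Let $G$ be the probability of collecting the prize from $e_i$ in the time left. Action $x$ has value $(1+G^2-(x-G)^2)/4$. Up to a grid error, which we can make arbitrarily small, a policy therefore loses $\frac14\mathbb E(x-G)^2$.

Rescale time to $[0,2n]$ and let $H\to\infty$. The index $i$ of the decision state is uniform on $\{1,\dots,n\}$. The rescaled arrival probabilities converge locally uniformly to the Gamma density $\gamma_i(t)=t^{i-1}e^{-t}/(i-1)!$. Likewise, $G$ converges to $G_i(t)=\int_0^{2n-t}\gamma_{2n-i}$. By Stirling's formula, both $\gamma_i(t)$ and $-G_i'(t)$ are $\Omega(n^{-1/2})$ whenever $i,t\in[n/2,n]$ and $|t-i|\le2\sqrt n$.

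Split $[n/2,n)$ into $2m$ intervals of length $w=n/(4m)$. At least $m$ of them lie inside a single piece. For each such interval $J$, there are $\Omega(\sqrt n)$ indices $i$ for which the two estimates hold throughout $J$. For these indices and every fixed $x$,
$$\frac1n\int_J\gamma_i(t)\,(x-G_i(t))^2\,dt=\Omega(w^3n^{-5/2}).$$
The total is $\Omega(mw^3/n^2)=\Omega(n/m^2)$. The convergence is uniform in $x$ and over the finitely many pairs $(J,i)$, so the bound holds for all large $H$. ∎

## B Technical Lemmas

For $q\in(0,1]$, let $\mathcal L_q=(1-q)\,\mathrm{Id}+q\mathcal T$. This is the Bellman operator of the *lazy MDP*, in which each step is carried out with probability $q$ and is otherwise idle. Letting the agent see which past steps were idle does not change the optimal value.

Fix $t\ge0$ and put
$$g_k=\mathcal L_q^kv_t,\qquad D_k=g_{k+1}-g_k,\qquad C_k=D_k-D_{k-1}.$$
Monotonicity of $\mathcal T$ gives $D_k\ge0$. Convexity gives, by induction,
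$$g_k\le\mathbb E\,v_{t+\mathrm{Bin}(k,q)}\le v_{t+k}.\tag{1}$$
We only use indices with $t+k\le8H$, so $g_k\le8$.

Since $\mathcal L_q$ is nonexpansive, $\|D_k\|_\infty$ is nonincreasing. Hence
$$\|D_k\|_\infty\le\frac1{k+1}\sum_{j\le k}\sum_sD_j(s)\le\frac{8S}{k+1}.\tag{2}$$
For $q=1$ and $t=0$, this is the additive form of the truncation lemma of [1].

We index an optimal lazy trajectory by the number of steps left, as $\xi_K,\xi_{K-1},\dots$. The action at index $k$ attains equality in the Bellman equation for $g_k$, and it is feasible in the equation for $g_{k+y}$. Thus, for each fixed integer $y$ and as long as all indices are nonnegative,
$$(g_{k+y}-g_k)(\xi_k)\ \text{ is a supermartingale as $k$ decreases.}\tag{3}$$

**Lemma 1 (Two-copy inequality).** *Let $q<1$. For $K'\le k\le K$, let $Z_k\ge0$ be vectors such that $Z_k(\xi_k)$ is a supermartingale and $Z_K\le B$. If $c>0$ and $0\le\delta_k\le|Z_k-Z_{k-1}|$, then*
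$$\Big(\sum_{K'<k\le K}\mathbb E\,\delta_k(\xi_k)\Big)^2\le\frac{2\ln(1+B/c)}{1-q}\sum_{K'<k\le K}\sum_s\delta_k(s)\,(Z_k(s)+c).$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and let $p_k$ be the law of $\xi_k$. Define
$$\Psi_k=\mathbb E\ln\big(c+\min\{Z_k(\xi_k),Z_k(\xi'_k)\}\big).$$
The function inside the expectation is concave and increasing in the pair of values. So it does not increase in conditional mean from any pair of states.

Suppose that both copies are at $s$, and let $U,U'$ be their next values. With probability at least $1-q$ we have $U=Z_{k-1}(s)$. Therefore $\mathbb E|U-U'|\ge(1-q)|Z_{k-1}(s)-\mathbb EU|$. Since $\mathbb EU\le Z_k(s)$,
$$Z_k(s)-\mathbb E\min\{U,U'\}=Z_k(s)-\mathbb EU+\tfrac12\mathbb E|U-U'|\ge\tfrac{1-q}2\,\delta_k(s).$$
By concavity of the logarithm,
$$\Psi_k-\Psi_{k-1}\ge\frac{1-q}2\sum_s\frac{p_k(s)^2\,\delta_k(s)}{Z_k(s)+c}.$$
The left sides sum to at most $\ln(1+B/c)$. The Cauchy–Schwarz inequality finishes the proof. ∎

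**Lemma 2 (Second-order truncation).** *Let $q<1$ and $\kappa_q=512S\ln(1+S)/(1-q)$. Then $C_k\ge-\kappa_q/k^2$ for $k\ge1$. Consequently, for $j\ge0$ and $n\ge1$,*
$$g_j\ge g_n+(j-n)D_n-4\kappa_q(j-n)^2/n^2.\tag{4}$$

*Proof.* Let $\delta_k=(-C_k)_+$. Let $\kappa=\max_{k,s}k^2\delta_k(s)$ over the admissible indices, attained at $(K,s_0)$. Assume $\kappa>0$.

Start an optimal trajectory at $\xi_K=s_0$. By (3) with $y=\pm1$, the process $C_k(\xi_k)$ is a supermartingale. Hence $\mathbb E\,\delta_k(\xi_k)\ge\kappa/K^2$ for $K/2<k\le K$. On this range we also have $\delta_k\le4\kappa/K^2$.

Apply Lemma 1 with $Z_k=D_k$, $K'=\lfloor K/2\rfloor$, $B=8S/K$ and $c=8/K$. Since $\sum_k(D_k(s)+c)\le16$ for each $s$,
$$\Big(\frac\kappa{2K}\Big)^2\le\frac{2\ln(1+S)}{1-q}\cdot\frac{4\kappa}{K^2}\cdot16S.$$
This gives $\kappa\le\kappa_q$.

Summing second differences proves (4) for $j\ge n/2$. For $j<n/2$, the right side of (4) is at most $8-\kappa_q<0$. ∎

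The next lemma is a standard fact about discounted occupancy measures. Geometric variables take values in $\{0,1,\dots\}$.

**Lemma 3 (Geometric phases).** *Fix an MDP, an initial law and any policy. Let $\Gamma_j$ be the partial sums of i.i.d. geometric durations, independent of everything else. There are independent, randomly drawn deterministic rules $\sigma_1,\sigma_2,\dots$ with the following property. For every $j$, using $\sigma_i$ in phase $i$ gives the same state law after $\Gamma_j$ steps, and the same expected reward, as the given policy.*

*Proof.* By induction it suffices to treat one phase. Write $\mathbb P(\Gamma_1\ge n)=\gamma^n$ and
$$d(s,a)=\sum_{n\ge0}\gamma^n\,\mathbb P(s_n=s,\ a_n=a).$$
The final state has law $(1-\gamma)\sum_ad(\cdot,a)$, and the expected reward is $\gamma\sum_{s,a}d(s,a)r(s,a)$.

Every linear functional of $d$ is a discounted return, so it is maximized by a deterministic stationary policy [14, Chapter 6]. By separation, $d$ is a convex combination of the occupancy measures of such policies. Draw $\sigma_1$ according to this combination. ∎

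## C Approximate Convexity without Laziness

From now on, $N=2^I\ge S$ exceeds a large absolute constant. Set
$$\lambda=C_0\ln N,\qquad t_0=(2I+3)N,$$
where $C_0$ is a large absolute constant. Assume $H>t_0+2N$. Write $X_{n,q}=\mathrm{Bin}(n,q)-\lfloor nq\rfloor$.

**Lemma 4.** *For $q\in[1/2,1]$ and $t\ge t_0-N$,*
$$v_t\le\mathbb E\,v_{t+X_{N,q}}+O(S\lambda^2/N).$$
*Moreover, $\mathcal L_{1/2}^Nv_{t_0}\ge v_{t_0+N/2}-O(S\lambda^2/N)$.*

*Proof.* For $n\le N\le t$, call $(n,q)$ *$a$-good at $t$* if $v_t\le\mathbb Ev_{t+X_{n,q}}+a$. Applying $\mathcal T$ and using convexity shows that this property persists at all larger $t$. We claim that it also implies
$$\mathcal L_q^nv_{t+N}\ge v_{t+N+\lfloor nq\rfloor}-a.\tag{5}$$

To prove (5), let $M=N+\lfloor nq\rfloor$. Let $s_i$ and $R_i$ be the state and the reward after $i$ steps of the optimal policy for horizon $t+M$. Follow this policy in the lazy MDP, advancing it only on steps that are carried out. The number $B$ of such steps is $\mathrm{Bin}(n,q)$ and is independent of $(s_i)$. Continuing the same policy from step $B$ to step $M$ gives
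$$\mathcal L_q^nv_{t+N}(s_0)\ge\mathbb E[R_B+v_{t+N}(s_B)]\ge\mathbb E[R_M+v_{t+B-\lfloor nq\rfloor}(s_M)]\ge v_{t+M}(s_0)-a.$$

Now set $(n_0,q_0)=(N,q)$ and define
$$q_{i+1}=\sqrt{q_i},\qquad n_{i+1}=\lfloor n_iq_{i+1}\rfloor.$$
Stop at the first $i$ with $n_i(1-q_i)\le1$. Since $1-q_i\le2^{-i}$, this happens by $i=I$. Throughout, $n_i\ge Nq-I\ge N/4$. The last pair has $\mathbb E|X_{n_i,q_i}|\le2$, so by (2) it is $O(S/N)$-good at $2N$.

Suppose that $(n',q')=(n_{i+1},q_{i+1})$ is $a$-good at $t$. Let $g_k=\mathcal L_{q'}^kv_{t+N}$ and $J\sim\mathrm{Bin}(n_i,q')$. Then $\mathbb EJ\ge n'$. Since $n_i(1-q')>1/2$, we also have $\mathbb E(J-n')^2\le3n_i(1-q')$. This factor $1-q'$ cancels the one in $\kappa_{q'}$.

By thinning, $\mathrm{Bin}(J,q')$ has the law $\mathrm{Bin}(n_i,q_i)$. So (1), (4) and (5) give
$$\mathbb E\,v_{t+N+\mathrm{Bin}(n_i,q_i)}\ge\mathbb Eg_J\ge g_{n'}-O(S\lambda/N)\ge v_{t+N+\lfloor n'q'\rfloor}-a-O(S\lambda/N).$$
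Since $\lfloor n'q'\rfloor\ge\lfloor n_iq_i\rfloor-1$, the bound (2) shows that $(n_i,q_i)$ is $(a+O(S\lambda/N))$-good at $t+2N$.

After at most $I$ such steps, $(N,q)$ is $O(S\lambda^2/N)$-good at $2N(I+1)=t_0-N$. The second claim follows from (5). ∎

**Lemma 5 (Approximate convexity).** *Let $t_0\le t_-<t_+\le t_0+3N$, with $t_+-t_-\le25\lambda\sqrt N$. On $[t_-,t_+]$, each function $t\mapsto v_t(s)$ exceeds its chord by at most $O(S\lambda^5/N)$.*

*Proof.* Let $F(t)$ be $v_t(s)$ minus the chord, extended affinely. The function $F$ vanishes at $t_\pm$. By (2), it is $O(S/N)$-Lipschitz for $t\ge N$.

Put $\phi(t)=\ln(t-t_-)+\ln(t_+-t)$ and $M=C_1S\lambda^4/N$. Let $t$ maximize $F-M\phi$ over the interior integers, and let $d$ be its distance to the nearer endpoint. Since $0\le\phi\le O(\lambda)$ on these integers, it suffices to show that $d\le\lambda^3$.

Suppose that $d>\lambda^3$. Let $\sigma=d/(26\lambda)\le\sqrt N/2$, and choose $q\ge1/2$ with $Nq(1-q)=\sigma^2$. The variable $X=X_{N,q}$ has mean in $[0,1)$. Bernstein's inequality gives $\mathbb P(|X|\ge d)\le e^{-\lambda^2}$.

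For $|x|<d$, maximality and Taylor's formula give
$$F(t+x)-F(t)\le M\big(\phi'(t)x-x^2/(8d^2)\big),\qquad|\phi'(t)|\le1/d.$$
Therefore
$$\mathbb EF(t+X)-F(t)\le M\Big(\frac1d-\frac{\sigma^2}{8d^2}\Big)+(M+S)N^{O(1)}e^{-\lambda^2}\le-\frac M{10^4\lambda^2}.$$
By Lemma 4, the left side is at least $-O(S\lambda^2/N)$. This is a contradiction when $C_1$ is large. ∎

For the rest of the paper, fix $g_k=\mathcal L_{1/2}^kv_{t_0}$. One real step corresponds to two lazy steps, because Lemma 2 gives
$$\mathcal Tg_k=2g_{k+1}-g_k\le g_{k+2}+O(S\lambda/k^2).\tag{6}$$
Starting from the second claim of Lemma 4 and iterating (6), we obtain
$$v_{t_0+u}\le g_{2u}+O(S\lambda^2/N)\qquad(N/2\le u\le H).\tag{7}$$

## D Analysis of One Stage

### D.1 The Value Is Almost Affine along an Optimal Trajectory

Let $\xi$ be an optimal lazy trajectory with $\xi_K\sim p$, where $N\le K\le2H$. Let $R'_k$ be the reward it collects before reaching index $k$.

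**Lemma 6.** *There is a number $0\le Y\le O(S/K)$ with the following property. For every integer $1\le W\le K/4$, there are numbers $\epsilon_k\ge0$, indexed by $K/4\le k\le K$, such that $\sum_k\epsilon_k=O(S\lambda W^2/K)$ and*
$$\mathbb E\max_{0\le y\le W}\big|g_{k+y}-g_k-yD_{k-1}\big|(\xi_k)\le\epsilon_k,$$
$$\max_{0\le y\le W}\big|\mathbb E[R'_k+g_{k+y}(\xi_k)]-pg_K-yY\big|\le\epsilon_k .$$

*Proof.* By Lemma 2, $C_k\ge-\bar\kappa$ for $k\ge K/4$, where $\bar\kappa=\Theta(S\lambda/K^2)$. Put
$$Z_k=g_{k+W}-g_k,\qquad\delta_k=(Z_k-Z_{k-1})_+=(D_{k+W-1}-D_{k-1})_+ .$$

We first bound $\sum_k\mathbb E\delta_k(\xi_k)$. Fix a state $s$, and let $c=W/K$ and $z_k=Z_k(s)+c$. Then $\sum_{k\le3K/2}z_k=O(W)$, so some $K_1\in[K,3K/2]$ has $z_{K_1}=O(W/K)$. Also $z_{k-1}-z_k\le W\bar\kappa$. Summing over $K/4\le k\le K_1$,
$$\sum_k\delta_k(s)z_k\le\sum_k(z_k^2-z_{k-1}^2)_+\le z_{K_1}^2+\sum_k(z_{k-1}^2-z_k^2)_+=O(\bar\kappa W^2).$$
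The last step uses $(z_{k-1}^2-z_k^2)_+\le2W\bar\kappa z_{k-1}$.

By (2) and (3), Lemma 1 applies with $B/c=O(S)$. It yields
$$\sum_{K/4\le k\le K}\mathbb E\,\delta_k(\xi_k)=O(S\lambda W/K).$$

Set $\epsilon_k=3W(\mathbb E\delta_k(\xi_k)+W\bar\kappa)$. These numbers have the required sum. For $k\le i<k+W$, the curvature bound gives $|D_i-D_{k-1}|\le\delta_k+W\bar\kappa$. This proves the first inequality, with $\epsilon_k/3$ on the right.

For the second, let $Y_k^-=\mathbb ED_{k-1}(\xi_k)$ and $Y_k^+=\mathbb ED_k(\xi_k)$. By (3), as $k$ decreases, $Y_k^-$ does not decrease and $Y_k^+$ does not increase. Define $Y=Y^-_{\lceil K/4\rceil}$, which does not depend on $W$ and is $O(S/K)$ by (2). Then
$$Y_k^-\le Y\le Y_k^++\bar\kappa\le Y_k^-+\mathbb E\delta_k(\xi_k)+2W\bar\kappa.$$
Combine this with the first inequality and the identity $\mathbb E[R'_k+g_k(\xi_k)]=pg_K$. ∎

### D.2 Meeting the Deadline

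**Lemma 7.** *Let $2N<u\le H$, and let $p$ be the law of the current state. There are an integer $u'\in[u/4,15u/16]$ and a deterministic $N$-piece policy for $u-u'$ steps whose reward $R$ and final state $s'$ satisfy*
$$\mathbb E[R+g_{2u'}(s')]\ge pg_{2u}-O(S\lambda^4/N).$$
*If $u'\le2N$, then also*
$$\mathbb E[R+v_{t_0+u'}(s')]\ge pg_{2u}-O(S\lambda^5/N).$$

*Proof.* Put $K=2u$, $\tau=\lfloor u/(2N)\rfloor$ and $\zeta=S\lambda^3/N$. Then $\tau\ge1$ and $u/4\le N\tau\le u/2$.

**Step 1: Random phases.** Continue $\xi$ arbitrarily below index $0$. Apply Lemma 3 to it in the lazy MDP, with phases of mean $2\tau$ and partial sums $\Gamma'_j$.

Deleting the idle steps from a phase leaves a geometric duration of mean $\tau$. We thus obtain a random piecewise stationary policy in the original MDP, whose phases end at times $\Gamma_j$. Its state $s_j$ after $j$ phases has the law of $\xi_{K-\Gamma'_j}$. Its reward $R_j$ has the same mean as $R'_{K-\Gamma'_j}$.

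Define the timing errors
$$x_j=2(\Gamma_j-j\tau),\qquad x'_j=\Gamma'_j-2j\tau.$$
Let $\mathcal E$ be the event that $|x_j|,|x'_j|\le2\lambda\tau\sqrt j$ for all $j\le N$. By Bernstein's inequality for subexponential variables, $\mathbb P(\mathcal E^c)\le N^{-10}$. Write $\bar{\mathbb E}$ for expectation given $\mathcal E$.

The event $\mathcal E$ depends only on the durations. Suppose that the mean of a variable given the durations has second moment $O(1)$. Then, by Cauchy–Schwarz, conditioning on $\mathcal E$ changes its mean by $O(N^{-5})$. This covers the rewards, because $v_t\le1+t/H$. It also covers bounded functions of the state, and their products with normalized timing errors. We absorb all these changes into $O(\zeta)$.

**Step 2: Checkpoints.** For $0\le i\le I$, let $L_i=2\lceil\lambda\tau2^{i/2}\rceil$. Then $L_i\le L_{i+1}\le2L_i$ and $13L_I\le K/8$.

For $i\ge1$, apply Lemma 6 with $W=13L_i$. For geometric durations, $\sum_{j\ge1}\mathbb P(\Gamma'_j=n)=1/(2\tau)$ for every $n\ge0$. Hence some deterministic $j_i\in(2^{i-1},2^i]$ satisfies
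$$\bar{\mathbb E}\,\epsilon_{K-\Gamma'_{j_i}}=O\Big(\frac{S\lambda L_i^2}{K\tau2^i}\Big)=O(\zeta).$$

Set $j_0=0$ and $\hat x_i=x_{j_i}$, so that $|\hat x_i|\le L_i$ on $\mathcal E$. Define
$$F_i(y)=R_{j_i}+g_{K-2\tau j_i+y}(s_{j_i}).$$
The shift $y=-\hat x_i$ corresponds to the true remaining time. Let $\ell_i$ be the affine function that agrees with $F_i$ at $3L_i$ and $4L_i$. Put
$$\omega_i=\max_{L_i\le y\le12L_i}|F_i(y)-\ell_i(y)|,$$
which is a bounded function of $s_{j_i}$ alone. We claim that
$$\bar{\mathbb E}\omega_i=O(\zeta),\qquad\bar{\mathbb E}F_i(y)=pg_K+yY\pm O(\zeta)\quad(L_i\le y\le12L_i).\tag{8}$$

For $i=0$, this follows from (2). For $i\ge1$, Step 1 lets us compute both expectations on the lazy trajectory. There the index of $g$ equals
$$(K-\Gamma'_{j_i})+(y+x'_{j_i}),\qquad0\le y+x'_{j_i}\le13L_i .$$
The first inequality of Lemma 6 shows that $F_i$ is uniformly close to an affine function on $[L_i,12L_i]$. Replacing that function by $\ell_i$ loses a factor of at most $18$. The second inequality gives the rest of (8), since $x'_{j_i}$ is centered and independent of $\xi$.

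**Step 3: From one checkpoint to the next.** Fix $i<I$, and write $L=L_{i+1}$ and $w=\hat x_{i+1}-\hat x_i$. Let $\mathcal F_i$ contain all durations, all rules and the trajectory up to checkpoint $i$. Work on $\mathcal E$.

Sum (6) over the real steps between the two checkpoints. For $y\in\{3L,4L\}$ and a suitable constant $C_2$, this gives
$$\Delta(y):=F_i(y+w)+C_2\zeta-\mathbb E[F_{i+1}(y)\mid\mathcal F_i]\ge0.$$
Here $y+w\in[L_i,12L_i]$, so $F_i(y+w)$ is within $\omega_i$ of $\ell_i(y+w)$.

Before conditioning on $\mathcal E$, the increment $w$ is centered and independent of the slope of $\ell_i$, which is $O(1/L_i)$. Thus (8), applied at $i$ and at $i+1$, gives $\bar{\mathbb E}\Delta(y)=O(\zeta)$.

Let $\beta=(3L+\hat x_{i+1})/L\in[2,4]$, which is $\mathcal F_i$-measurable. Then
$$\ell_{i+1}(-\hat x_{i+1})=(1+\beta)F_{i+1}(3L)-\beta F_{i+1}(4L).$$
The same combination of $\ell_i(3L+w)$ and $\ell_i(4L+w)$ equals $\ell_i(-\hat x_i)$. Because $\Delta\ge0$,
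$$\mathbb E[\ell_{i+1}(-\hat x_{i+1})\mid\mathcal F_i]\ge\ell_i(-\hat x_i)-9\omega_i-5\Delta(3L).$$
By (2), $\bar{\mathbb E}\ell_0(0)\ge pg_K-O(\zeta)$. Summing over $i$ gives
$$\bar{\mathbb E}\,\ell_I(-\hat x_I)\ge pg_K-O(\lambda\zeta).$$

**Step 4: Fixing the randomness.** Choose durations in $\mathcal E$ and rules for which the conditional mean of $\ell_I(-\hat x_I)$ is at least its average. Stop after phase $j_I$, and set $u'=u-\Gamma_{j_I}$.

Write $L=L_I$. We have $\tau j_I\in(u/8,u/2]$ and $|\Gamma_{j_I}-\tau j_I|\le L/2\le u/16$. Hence $u'$ lies in the stated range.

Let $\theta=K-2\tau j_I+3L$ and $\beta=(\theta-2u')/L\in[2,4]$. The conclusion of Step 3 now reads
$$\mathbb E\big[R+\big((1+\beta)g_\theta-\beta g_{\theta+L}\big)(s')\big]\ge pg_K-O(\lambda\zeta).\tag{9}$$
By Lemma 2,
$$(1+\beta)g_\theta-\beta g_{\theta+L}\le g_{2u'}+O(S\lambda L^2/K^2)=g_{2u'}+O(\zeta).$$
This proves the first claim.

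Now suppose that $u'\le2N$. Then $\tau\le4$, $2\lambda\sqrt N\le L\le10\lambda\sqrt N$ and $\theta\le5N$. By Hoeffding's inequality, $\mathrm{Bin}(\theta,1/2)$ lies within $L/2$ of $\theta/2$ except with probability $O(1/N)$. Its law is symmetric about $\theta/2$.

Apply (1), and then Lemma 5 on $[t_0+u',\,t_0+(\theta+L)/2]$. We get
$$(1+\beta)g_\theta\le v_{t_0+u'}+\beta\,v_{t_0+(\theta+L)/2}+O(S\lambda^5/N).$$
By (7), $v_{t_0+(\theta+L)/2}\le g_{\theta+L}+O(S\lambda^2/N)$. Substituting into (9) proves the second claim. ∎

## E Putting All Together

We construct a deterministic policy with $O(N\log N)$ pieces and loss $O(S\lambda^5/N)$.

**Case 1: $H\le t_0+2N$.** The optimal policy already has $O(N\log N)$ pieces.

**Case 2: $t_0+2N<H\le N^3$.** Start with $u=H-t_0$. By (7), $v_H\le g_{2u}+O(S\lambda^2/N)$.

Apply Lemma 7 repeatedly, each time to the current state law, until $u'\le2N$. This takes $O(\log N)$ stages. Use the first bound of the lemma in every stage but the last, and the second bound in the last. Then play the remaining $t_0+u'=O(N\log N)$ steps optimally. The losses telescope to $O(S\lambda^5/N)$.

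**Case 3: $H>N^3$.** Let $b=\lceil H/N\rceil$, and start with $u=H-10b-t_0$. By (2) and (7), $v_H\le g_{2u}+O(S\lambda^2/N)$.

Apply Lemma 7 until $u'\le b$. This again takes $O(\log N)$ stages and loses $O(S\lambda^5/N)$. At least $10b$ steps then remain, and (1) gives $g_{2u'}\le v_{3b}$.

Apply Lemma 3 to the optimal $3b$-step policy, continued arbitrarily, with $N$ phases of mean $6b/N$. By Chebyshev's inequality, their total length $\Gamma$ lies in $[3b,10b]$ with probability $1-O(1/N)$. If $p$ is the current state law, the expected reward is therefore at least $pv_{3b}-O(1/N)$. Cutting the policy at the deadline loses at most
$$\mathbb E\big[(1+\Gamma/H)\,\mathbf 1\{\Gamma>10b\}\big]=O(1/N).$$
Fix durations and rules that attain at least the average.

Finally, take $N\asymp m/\log m$ to be a power of two small enough that at most $m$ pieces are used. If $N<S$, or if $N$ is below the required absolute constant, the upper bound is trivial for large $C$. Otherwise the loss is
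$$O(S\lambda^5/N)=O(S\log^6m/m).$$
Together with Appendix A.1, this proves Theorem 4. ∎
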